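# Subadditive averages of extreme $L^p$-quantiles: a characterization and a transition at $p=3/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^p$-quantiles link quantiles ($p=1$) to expectiles ($p=2$), but they are not subadditive unless $p=2$. For quantiles, the averages over levels that restore subadditivity are those with a nondecreasing weight. We solve the corresponding problem for every $p>1$ in the limit of extreme levels. An average of fixed shape over the levels above $\alpha$ becomes subadditive as $\alpha\to1$, uniformly over nonnegative losses, if and only if $p\le2$ and its shape is a scale mixture of the $\mathrm{Beta}(1,\nu_p)$ law, where $\nu_p=\min\{1,(2-p)/(p-1)\}$. The same shapes are the limits of exactly coherent averages. The classical rule therefore persists up to $p=3/2$. Beyond that point it is replaced by a fractional monotonicity condition, which admits unbounded weights that decrease with the level. At fixed levels we find all coherent averages when $1<p\le3/2$ or $p\ge2$, and obtain partial results in between.

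**Keywords.** Coherence, Expected Shortfall, expectiles, extremes, $L^p$-quantiles, spectral risk measures.

## 1 Introduction

A rule that sets capital against rare and large losses should not penalize the pooling of risks. This requirement, subadditivity, is central to the notion of coherence of Artzner et al. (1999). Quantiles fail it, whereas the expectiles of Newey and Powell (1987) satisfy it at levels of at least $1/2$.

Both belong to the family of $L^p$-quantiles of Chen (1996), whose extreme value theory is due to Daouia et al. (2019). Stupfler and Usseglio-Carleve (2023) made this family practical by correcting the bias of the resulting estimators and selecting $p$ from the data. In their simulations the average selected power ranges from about $1.4$ to $2.3$. However, only $p=2$ gives a coherent risk measure (Bellini et al., 2014). In that methodology the $L^p$-quantile is an intermediate quantity, which is converted back into a quantile or an expectile.

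The standard remedy for a lack of subadditivity is to average over levels. For $p=1$, an average is coherent exactly when it has a nondecreasing weight function (Kusuoka, 2001; Acerbi, 2002). Expected Shortfall is the smallest such average over the levels above $\alpha$. For $p=2$, every average over levels above $1/2$ is coherent, including the expectile-based Expected Shortfall studied by Daouia et al. (2020) and the expectile itself. These two rules are far apart, and we know of no published result describing how one turns into the other.

Our main result describes this at extreme levels. For every $p>1$, we identify all shapes of averages that become subadditive as $\alpha\to1$, uniformly over nonnegative losses and with no assumption on their dependence. The answer does not depend on $p$ when $p\le3/2$. The admissible class then grows with $p$, contains every shape at $p=2$, and is empty for $p>2$. For $p\le2$ it has a smallest member, which is the analogue of Expected Shortfall for the power $p$.

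One part of the argument follows quickly from known facts. The law of a mean with positive stable random weights goes back to Lamperti (1958); see James et al. (2008) and Pitman (2018). Combined with Acerbi's theorem, it yields coherence for suitably monotone weights. The main work lies in the necessary conditions, and in sufficiency for $3/2<p<2$, where the extremal weights are monotone in the wrong direction. For the latter we prove a convexity theorem by completing a square in the second variation, in the manner of Legendre's classical argument. At fixed levels our classification is complete for $1<p\le3/2$ and for $p\ge2$, but not in between.

Section 2 fixes the notation and Section 3 states the results. Appendix A contains two lemmas and Appendix B the main proofs.

## 2 Setting and notation

We work on an atomless probability space, and losses are bounded unless stated otherwise. Fix $p>1$ and write
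$$a=p-1,\qquad b=1/a,\qquad \varphi_+(y)=\mathbb E(Y-y)_+^a,\qquad \varphi_-(y)=\mathbb E(y-Y)_+^a .$$
The $L^p$-quantile $q_\alpha(Y)$ of level $\alpha\in(0,1)$ is the unique root of
$$\alpha\,\varphi_+(y)=(1-\alpha)\,\varphi_-(y). \tag{2.1}$$
For nonconstant $Y$, it is the inverse of $F^{(p)}=\varphi_-/(\varphi_++\varphi_-)$. For a probability measure $w$ on $(0,1)$, let
$$R_w(Y)=\int q_\alpha(Y)\,w(d\alpha).$$
This functional is law-invariant, monotone, translation equivariant and positively homogeneous. It is therefore coherent if and only if it is subadditive, or equivalently convex. It is also 1-Lipschitz for the supremum norm, so convexity need only be checked on losses with finitely many values.

To describe extreme levels we fix a *shape*, that is, a probability measure $\mu$ on $(0,1]$, and set
$$R_{\mu,\alpha}(Y)=\int q_{1-(1-\alpha)s}(Y)\,\mu(ds).$$
For $p=1$ this is the construction of El Methni and Stupfler (2017). The shape $\delta_1$ gives $q_\alpha$ itself. The worst failure of subadditivity is measured by
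$$\Delta_\mu(\alpha)=\sup\frac{R_{\mu,\alpha}(X+Y)}{R_{\mu,\alpha}(X)+R_{\mu,\alpha}(Y)}\ \ge1,$$
where the supremum runs over all nonzero $X,Y\ge0$.

For $1<p<2$, put
$$\nu=\nu_p=\min\Big\{1,\frac{2-p}{p-1}\Big\}.$$
Let $\mathcal M_p$ be the class of shapes such that, for some probability measure $\omega$ on $(0,1]$,
$$\mu((s,1])=\int(1-s/t)_+^{\nu}\,\omega(dt),\qquad 0<s<1. \tag{2.2}$$
These are the scale mixtures of $\mathrm{Beta}(1,\nu)$, a fractional version of the multiply monotone laws of Williamson (1956). When $p\le3/2$, they are the shapes with a nonincreasing density. For $p=2$ we set $\nu=0$ and $\mathrm{Beta}(1,0)=\delta_1$, so that $\mathcal M_2$ contains all shapes.

## 3 Main results

### 3.1 Averages over extreme levels

**Theorem 1.** *Let $p>1$ and let $\mu$ be a shape. The following are equivalent.*

*(i) $\liminf_{\alpha\to1}\Delta_\mu(\alpha)=1$.*

*(ii) $p\le2$ and $\mu\in\mathcal M_p$.*

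*(iii) There is $C<\infty$ such that, for each $\alpha\in[1/2,1)$, some law-invariant coherent risk measure $\widetilde R_\alpha$ satisfies*
$$|R_{\mu,\alpha}(Y)-\widetilde R_\alpha(Y)|\le C(1-\alpha)^{p-1}R_{\mu,\alpha}(Y)\quad\text{for all }Y\ge0.$$

*(iv) There are probability measures $w_\alpha$ on $(0,1)$, with $R_{w_\alpha}$ coherent, whose images under $\beta\mapsto(1-\beta)/(1-\alpha)$ converge weakly to $\mu$ as $\alpha\to1$.*

*Under (ii), one may take $C=10+12/\nu$ if $3/2<p<2$, and $C=0$ otherwise.*

Statement (iii) has consequences for unbounded losses and for portfolios of any size. Suppose $\delta=C(1-\alpha)^{p-1}<1$. Truncation and monotone convergence give
$$R_{\mu,\alpha}(Y_1+\dots+Y_N)\le\frac{1+\delta}{1-\delta}\sum_{i=1}^N R_{\mu,\alpha}(Y_i)$$
for every $N$ and all nonnegative $Y_i$ with $\mathbb EY_i^{p-1}<\infty$, whatever their dependence. If (ii) fails, then $\Delta_\mu(\alpha)$ stays bounded away from 1 as $\alpha\to1$.

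For $3/2<p<2$, the extremal shape has density $\nu(1-s)^{\nu-1}$. The corresponding weight is infinite at level $\alpha$ and decreases as the level rises. The next result handles this case. We write $\mathbf 1=(1,\dots,1)$.

**Proposition 1.** *Let $3/2<p<2$ and $m_1,\dots,m_k>0$. Let $\mathcal U:\mathbb R^k\to\mathbb R$ be concave, positively homogeneous and nondecreasing in each coordinate, with $\mathcal U(\mathbf 1)>0$. For $s>0$ and $\mathbf x\in\mathbb R^k$, let $y_s(\mathbf x)$ be the unique root of*
$$\Big(\sum_j m_j(x_j-y)_+^a\Big)^b=s^b\,\mathcal U(y\mathbf 1-\mathbf x).$$
*Then $\mathbf x\mapsto\int y_{ts}(\mathbf x)\,\mu(ds)$ is convex for every $t>0$ and every $\mu\in\mathcal M_p$.*

### 3.2 Averages over fixed levels

Define
$$D_p(\alpha)=1-2\alpha(1-\alpha)(1+\cos\pi p),$$
and consider the following condition, which reduces to Acerbi's when $p=1$.

$\mathcal A(p)$: the measure $w$ has a density $f$ such that $fD_p$ is nondecreasing on $(0,1)$.

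**Theorem 2.** *Let $w$ be a probability measure on $(0,1)$.*

*(i) For $1<p\le3/2$, $R_w$ is coherent if and only if $\mathcal A(p)$ holds.*

*(ii) For $3/2<p<2$, condition $\mathcal A(p)$ is sufficient for coherence, but it is not necessary.*

*(iii) For $p=2$, $R_w$ is coherent if and only if $w((0,1/2))=0$.*

*(iv) For $p>2$, $R_w$ is never coherent.*

In case (ii), the proof also gives a necessary condition: the function $H(c)=w\big((c_2/(c_1+c_2),1)\big)$ must satisfy the nonlocal inequality of Lemma A.2(ii). Theorem 1 shows that the limiting form of this inequality is sufficient at extreme levels. We have not been able to decide whether the inequality is sufficient at fixed levels.

### 3.3 The smallest admissible average

For $1<p\le2$, let $R^\star_\alpha$ be the average with shape $\mathrm{Beta}(1,\nu_p)$.

**Corollary 1.** *Let $1<p\le2$. Then $R^\star_\alpha\le R_{\mu,\alpha}$ for every shape $\mu$ satisfying the conditions of Theorem 1. Suppose moreover that $Y\ge0$ has a continuous survival function that is regularly varying with index $-1/\gamma$, where $0<\gamma<1$. Then*
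$$\lim_{\alpha\to1}\frac{R_\alpha^\star(Y)}{q_\alpha(Y)}=\frac{\Gamma(1-\gamma)\,\Gamma(1+\nu_p)}{\Gamma(1+\nu_p-\gamma)}.$$

This limit is the least cost of restoring subadditivity by averaging over higher levels. It equals the Expected Shortfall factor $1/(1-\gamma)$ for all $p\le3/2$, and then decreases continuously to 1 at $p=2$. For the medical claims data of Stupfler and Usseglio-Carleve (2023), where $\gamma\approx1/3$ and $p=1.95$, it is about $1.04$. A flat average would give $1.5$.

## References

Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26:1505–1518.

Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance*, 9:203–228.

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54:41–48.

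Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1989). *Regular Variation*. Cambridge University Press.

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statistics & Probability Letters*, 29:107–115.

Daouia, A., Girard, S., and Stupfler, G. (2019). Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. *Bernoulli*, 25:264–309.

Daouia, A., Girard, S., and Stupfler, G. (2020). Tail expectile process and risk assessment. *Bernoulli*, 26:531–556.

El Methni, J. and Stupfler, G. (2017). Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. *Statistica Sinica*, 27:907–930.

James, L. F., Lijoi, A., and Prünster, I. (2008). Distributions of linear functionals of two parameter Poisson–Dirichlet random measures. *The Annals of Applied Probability*, 18:521–551.

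Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95.

Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Transactions of the American Mathematical Society*, 88:380–387.

Newey, W. and Powell, J. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

Stupfler, G. and Usseglio-Carleve, A. (2023). Composite bias-reduced $L^p$-quantile-based estimators of extreme quantiles and expectiles. *Canadian Journal of Statistics*, 51:704–742.

Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*, 23:189–207.

## Appendix A Preliminary results

For $a<1$, the symbols $S,S',S_i,S_i'$ denote independent positive variables with Laplace transform $e^{-\lambda^a}$. The ratio $(S/S')^a$ has density
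$$\frac{\sin\pi a}{\pi a\,(1+2r\cos\pi a+r^2)},\qquad r>0;$$
see Lamperti (1958) or Pitman (2018, Sections 2.5 and 3.1). Hence $\Theta(\alpha)=\mathbb P\{(S/S')^a\le\alpha/(1-\alpha)\}$ has derivative $\sin(\pi a)/\{\pi aD_p(\alpha)\}$. The first lemma restates the known law of a stable random mean in our notation.

**Lemma A.1.** *Let $a<1$, and let $Y$ take the values $x_j$ on a finite partition with probabilities $m_j>0$. Put $T_j=m_j^bS_j$. For $\min_jx_j<y<\max_jx_j$,*
$$\sum_jT_j(y-x_j)\overset d=\varphi_-(y)^bS'-\varphi_+(y)^bS .$$
*Moreover, $q_\alpha(Y)$ is the ordinary quantile of level $\Theta(\alpha)$ of $M=\sum_jT_jx_j/\sum_jT_j$.*

*Proof.* The sums over $x_j<y$ and over $x_j>y$ are independent, and their Laplace transforms identify their laws. It follows that $\mathbb P(M\le y)=\Theta(F^{(p)}(y))$. $\square$

The second lemma describes the effect of splitting an atom into two nearby halves. Put
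$$\psi^0(y)=\big((-y)_+^a,\ y_+^a\big),\qquad \psi^\varepsilon(y)=\tfrac12\{\psi^0(y-\varepsilon)+\psi^0(y+\varepsilon)\}.$$

**Lemma A.2.** *Let $a\le1$ and let $H$ be a bounded Borel function on $(0,\infty)^2$. Suppose that, for each $\varepsilon>0$ and almost every $c$,*
$$\int_{\mathbb R}|H(c+\psi^\varepsilon)-H(c+\psi^0)|\,dy\le\varepsilon,\qquad \int_{\mathbb R}\{H(c+\psi^\varepsilon)-H(c+\psi^0)\}\,dy\ge0. \tag{A.1}$$
*Let $G(c)=\int H(c+c')\chi(c')\,dc'$, where $\chi\ge0$ is smooth with compact support in $(0,\infty)^2$. Denote partial derivatives by subscripts and the coordinate vectors by $e_1,e_2$. Then, on $(0,\infty)^2$:*

*(i) if $a\le1/2$, then $G_{11}+G_{22}-2\cos(\pi a)G_{12}\le0$;*

*(ii) if $1/2<a<1$, then $\sum_{i=1}^2\int_0^\infty\{G_i(c+se_i)-G_i(c)\}s^{-b}\,ds\le0$;*

*(iii) if $a=1$, then $G_1+G_2\ge0$.*

*Proof.* The function $G$ has bounded derivatives of all orders. By Fubini's theorem, it satisfies the second inequality in (A.1) for every $c$. Substitute $y=\varepsilon u$, and put $\eta=\varepsilon^a$ and $\zeta=\psi^1-\psi^0$. This gives
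$$I(\eta):=\int_{\mathbb R}\int_0^1\nabla G\big(c+\eta(\psi^0+t\zeta)\big)\cdot\zeta\;dt\,du\ge0 .$$
If $a=1$, each component of $\zeta$ has compact support and integral $1/2$. Letting $\eta\to0$ proves (iii).

If $a<1$, then $\zeta=O(|u|^{a-2})$ and $\int\zeta=0$. We may therefore subtract $\nabla G(c)$ from the gradient in $I(\eta)$.

Suppose first that $a<1/2$. By dominated convergence,
$$\frac{I(\eta)}{\eta}\to\frac12\int\{D^2G(c)(\psi^1,\psi^1)-D^2G(c)(\psi^0,\psi^0)\}\,du .$$
We have $\psi^0_1\psi^0_2=0$ and $\int\psi^1_1\psi^1_2=c_a$, where $c_a=2^{2a-1}\Gamma(a+1)^2/\Gamma(2a+2)$. Since $2a<1$, the second difference of $u_+^{2a}$ has integral zero. Thus, for $i=1,2$,
$$\int\{(\psi_i^1)^2-(\psi_i^0)^2\}=-\frac14\int\{(u+1)_+^a-(u-1)_+^a\}^2du=-\frac{\Gamma(a+1)^2}{2\pi}\int_{\mathbb R}\frac{\sin^2\xi}{|\xi|^{2a+2}}\,d\xi=-\frac{c_a}{\cos\pi a},$$
where the second equality is Plancherel's formula. The limit of $I(\eta)/\eta$ is therefore
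$$-\frac{c_a}{2\cos\pi a}\{G_{11}+G_{22}-2\cos(\pi a)G_{12}\},$$
which proves (i) for $a<1/2$.

Now let $1/2\le a<1$. For $|u|>1$, the only nonzero component of $\zeta$ equals $-\frac12a(1-a)|u|^{a-2}+O(|u|^{a-4})$. The substitution $s=\eta|u|^a$ gives
$$I(\eta)=-\frac{1-a}2\,\eta^{b-1}\sum_{i=1}^2\int_\eta^\infty\{G_i(c+se_i)-G_i(c)\}s^{-b}\,ds+O(\eta).$$
If $b<2$, dividing by $\eta^{b-1}$ proves (ii). If $b=2$, dividing by $\eta\log(1/\eta)$ gives $G_{11}+G_{22}\le0$, which is (i). $\square$

## Appendix B Proofs of main results

### B.1 Proof of Proposition 1

By (2.2) and a rescaling of the $m_j$, it suffices to treat $t=1$ and $\mu=\mathrm{Beta}(1,b-1)$. The distribution function of this law is
$$h(s)=1-(1-s)^{b-1},$$
which is convex on $[0,1]$. Fix $\mathbf x,\mathbf z\in\mathbb R^k$. We prove convexity along the line $\mathbf x+\varepsilon\mathbf z$.

**Step 1: smoothing.** The function $U_0(y,\varepsilon)=\mathcal U(y\mathbf 1-\mathbf x-\varepsilon\mathbf z)$ is concave and Lipschitz. It increases in $y$ at rate at least $\mathcal U(\mathbf 1)$. Given $\delta>0$, convolution produces a smooth concave function $U$ with $U_y>0$ and
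$$U_0(y-\delta,\varepsilon)\le U(y,\varepsilon)\le U_0(y+\delta,\varepsilon).$$
Take a smooth probability density $f$ supported by $[\delta,2\delta]$, and set
$$\Lambda(dx,dz)=\sum_jm_jf(x-x_j)\,dx\,\delta_{z_j}(dz),\qquad \Phi(y,\varepsilon)=\int(x+\varepsilon z-y)_+^a\,d\Lambda .$$
The root $y_s(\varepsilon)$ of $\Phi^b=s^bU$ is within $2\delta$ of $y_s(\mathbf x+\varepsilon\mathbf z)$. It is therefore enough to prove that $R(\varepsilon)=\int y_s(\varepsilon)\,dh(s)$ is convex.

The function $\Phi$ is smooth, and it is positive wherever $U\le0$. On $\{U>0\}$ put $\tau=\Phi/U^a$. As $y$ increases, $\tau$ decreases from $+\infty$ to 0, and $\tau_y<0$ wherever $\tau>0$. Hence $y_1(\varepsilon)$ is smooth and
$$R(\varepsilon)=y_1(\varepsilon)+\int_{y_1(\varepsilon)}^\infty h(\tau(y,\varepsilon))\,dy .$$
We show that $R''(0)\ge0$; the same argument applies at any other point. From now on, functions are evaluated at $\varepsilon=0$ unless indicated otherwise, primes on $U,\tau,v$ denote derivatives in $y$, and $y_*=y_1(0)$.

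**Step 2: the second variation.** Let $v$ solve the linear equation
$$Uv'=U_\varepsilon+vU_y,\qquad v(y_*)=y_1'(0).$$
Differentiation gives the first identity below, and the second defines $\beta$:
$$Uv''=U_{y\varepsilon}+vU_{yy},\qquad \beta=-\frac{U_{\varepsilon\varepsilon}+2vU_{y\varepsilon}+v^2U_{yy}}U .$$
Evaluating the Hessian of the concave function $U$ at the vector $(v+\xi,1)$ shows that
$$\beta-2\xi v''+\xi^2|U''|/U\ge0\qquad\text{for all }\xi\in\mathbb R. \tag{B.1}$$

Put $r(\varepsilon)=y_1(\varepsilon)-y_*-\varepsilon v(y_*)$, which is $O(\varepsilon^2)$. For small $\varepsilon$, substitute $y+\varepsilon v(y)+r(\varepsilon)$ for $y$ in the integral defining $R$. The range of integration becomes a fixed compact interval $[y_*,y^*]$, with $y^*$ beyond the support of $\tau$. After the substitution, $1-\tau$ is $y-y_*$ times a smooth positive function, so we may differentiate under the integral.

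Let $\tau_1$ and $\tau_2$ be the first two derivatives of $\varepsilon\mapsto\tau(y+\varepsilon v(y),\varepsilon)$ at 0. The terms in $r''(0)$ cancel, because $\int h'(\tau)\tau'\,dy=-1$. We obtain
$$R''(0)=\int_{y_*}^{y^*}\big\{h''(\tau)\tau_1^2+h'(\tau)(\tau_2+2v'\tau_1)\big\}\,dy . \tag{B.2}$$
Both terms are integrable, since $\tau_1(y_*)=0$. The first is nonnegative.

To compute the second, write
$$u=x-y,\qquad g=z-v(y)-u\,v'(y).$$
Then $x+\varepsilon z-y-\varepsilon v=(1+\varepsilon v')u+\varepsilon g$, and
$$U(y+\varepsilon v,\varepsilon)=U\cdot\{1+\varepsilon v'-\beta\varepsilon^2/2+o(\varepsilon^2)\}.$$
With $F(t)=\int(u+tg)_+^a\,d\Lambda$, it follows that
$$(1+\varepsilon v')\,\tau(y+\varepsilon v,\varepsilon)=U^{-a}\Big(1+\frac{a\beta\varepsilon^2}2\Big)(1+\varepsilon v')\,F\Big(\frac{\varepsilon}{1+\varepsilon v'}\Big)+o(\varepsilon^2).$$
The product of the last two factors has second derivative $F''(0)$ at $\varepsilon=0$. Setting $P=h'(\tau(y))\,U(y)^{-a}u^{a-2}$, we get
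$$h'(\tau)(\tau_2+2v'\tau_1)=a\ \mathrm{Pf}\!\int_{x>y}P\,\{\beta u^2-(1-a)g^2\}\,d\Lambda . \tag{B.3}$$
Here Pf is the finite part that arises as the second derivative of the distribution $u_+^a$. For smooth $G$ with bounded support,
$$\mathrm{Pf}\!\int_0^\infty u^{a-2}G(u)\,du=\int_0^\infty u^{a-2}\{G(u)-G(0)\}\,du .$$

**Step 3: a lower bound on the slope of $\tau$.** For $y_*<y<x$, put $\lambda=U(y)/\{U(y)+uU'(y)\}$. We claim that
$$u\lambda\,|\tau'(y)|\ge a\{\tau(y)-\tau(x)\}. \tag{B.4}$$
The function $\tau$ is an integral over $\xi$, with respect to a positive measure, of the functions $\sigma^a$, where $\sigma(y)=(\xi-y)_+/U(y)$. It suffices to prove the inequality for each $\sigma^a$ with $\xi>y$.

Let $\widetilde\sigma=(\xi-x)/\{U(y)+uU'(y)\}$. Direct calculation gives
$$-u\lambda\,\sigma'(y)=\sigma(y)-\widetilde\sigma>0 .$$
Concavity gives $U(x)\le U(y)+uU'(y)$, so $\widetilde\sigma_+\le\sigma(x)$. Since $a<1$, we have $\sigma(y)^{a-1}\widetilde\sigma\le\widetilde\sigma_+^a\le\sigma(x)^a$. Therefore
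$$-u\lambda\,(\sigma^a)'(y)=a\sigma(y)^{a-1}\{\sigma(y)-\widetilde\sigma\}\ge a\{\sigma(y)^a-\sigma(x)^a\},$$
which proves (B.4).

**Step 4: completing the square.** For $y_*<y<x$, define
$$\vartheta=\frac{1-\tau(y)}{1-\tau(x)}\in(0,1],\qquad K=Pu\lambda\vartheta,\qquad \mathcal K(y)=\int_{x>y}Kg^2\,d\Lambda\ge0 .$$
For fixed $x$, $K$ is a constant multiple of $(1-\tau)^{b-1}U^{1-a}u^{a-1}/(U+uU')$. Logarithmic differentiation gives
$$\partial_yK=P\Big\{(b-1)\frac{u\lambda|\tau'(y)|}{1-\tau(x)}+(1-a)\vartheta+\vartheta u^2\lambda^2\frac{|U''|}U\Big\}. \tag{B.5}$$
By (B.4), the first term in braces is at least $(1-a)(1-\vartheta)$. We also have $\vartheta\ge\vartheta^2$ and $\partial_yg=-uv''$. Hence
$$\partial_y(Kg^2)+P\{\beta u^2-(1-a)g^2\}\ \ge\ Pu^2\Big\{\beta-2\vartheta\lambda g\,v''+(\vartheta\lambda g)^2\frac{|U''|}U\Big\}\ \ge\ 0, \tag{B.6}$$
where the last inequality is (B.1).

Since $Kg^2$ is $u^{a-1}$ times a smooth function of $(x,y)$, we have $\mathcal K'=\mathrm{Pf}\int_{x>y}\partial_y(Kg^2)\,d\Lambda$. By (B.5), the left side of (B.6) is $u^{a-2}$ times a smooth function that vanishes at $u=0$. Its finite part integral is therefore an ordinary integral, and is nonnegative. Together with (B.3), this yields
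$$h'(\tau)(\tau_2+2v'\tau_1)\ge-a\mathcal K'\qquad\text{on }(y_*,y^*].$$
As $\mathcal K(y^*)=0$, the integral of the left side over $[y,y^*]$ is at least $a\mathcal K(y)\ge0$. Letting $y\downarrow y_*$ and using (B.2) gives $R''(0)\ge0$. $\square$

### B.2 Proof of Theorem 2

**Sufficiency.** Let $p<2$ and assume $\mathcal A(p)$. Fix a finite partition. By Lemma A.1, $R_w(Y)$ is an average of the ordinary quantiles of $M$, whose weight at level $\Theta(\alpha)$ is proportional to $f(\alpha)D_p(\alpha)$. This weight is nondecreasing, so the average is subadditive in $M$ (Acerbi, 2002). Since $M$ is linear in $Y$, $R_w$ is subadditive. For $p=2$, sufficiency follows from the coherence of expectiles at levels of at least $1/2$.

**Necessity for $p\le2$.** Suppose that $R_w$ is coherent. Fix $c\in(0,\infty)^2$ and $0<\varepsilon<L$. Let $X$ take the values $-L,-\varepsilon,\varepsilon,L$ with probabilities proportional to $c_2L^{-a},\frac12,\frac12,c_1L^{-a}$. Obtain $X'$ by exchanging the two middle values. Then $X'$ has the law of $X$, so $R_w((X+X')/2)\le R_w(X)$.

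As $L\to\infty$, $q_\alpha(X)$ converges to the unique root $y_\alpha^\varepsilon$ of
$$\alpha\{c_1+\psi^\varepsilon_1(y)\}=(1-\alpha)\{c_2+\psi_2^\varepsilon(y)\},$$
and $q_\alpha((X+X')/2)$ converges to $y^0_\alpha$. The two $L^p$-quantiles differ by at most $\varepsilon$. Bounded convergence gives $\int(y_\alpha^\varepsilon-y_\alpha^0)\,w(d\alpha)\ge0$.

Set $H(c)=w\big((c_2/(c_1+c_2),1)\big)$. Then $H(c+\psi^\varepsilon(y))=w(\{\alpha:y_\alpha^\varepsilon>y\})$, so (A.1) holds by Fubini's theorem.

Let $a\le1/2$. In the complex coordinate $c_1+e^{i\pi a}c_2$, the operator in Lemma A.2(i) is $\sin^2(\pi a)$ times the Laplacian. Thus $H$ is superharmonic in the sense of distributions. It depends only on the argument of this coordinate, which equals $\pi a\,\Theta(c_2/(c_1+c_2))$. Hence $w((\alpha,1))$ is a concave function of $\Theta(\alpha)$, which is condition $\mathcal A(p)$.

Let $a=1$. Lemma A.2(iii) says that $H$ is nondecreasing in the direction $(1,1)$, in the sense of distributions. Where $c_2<c_1$, the ratio $c_2/(c_1+c_2)$ strictly increases in that direction. This forces $w((0,1/2))=0$.

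**The case $p>2$.** Let $E_1,\dots,E_n$ be a partition into events of equal probability. Subadditivity would give $-1\le nR_w(-\mathbb 1_{E_1})$. By (2.1), this reads
$$\int\frac{n}{1+\{(n-1)\alpha/(1-\alpha)\}^b}\,w(d\alpha)\le1 .$$
Since $b<1$, the integrand tends to infinity with $n$, contradicting Fatou's lemma.

**Condition $\mathcal A(p)$ is not necessary for $3/2<p<2$.** We use Theorem 1, whose proof does not rely on this claim. Because $D_p(\alpha)\to1$ as $\alpha\to1$, any limit shape of measures satisfying $\mathcal A(p)$ has a concave distribution function. By Theorem 1(iv), $\mathrm{Beta}(1,\nu)$ is a limit shape of coherent averages. Its distribution function is not concave, since $\nu<1$. $\square$

### B.3 Proof of Theorem 1

Write $\kappa=1-\alpha$. Clearly (iii) implies (i). We show that each of (i) and (iv) implies (ii), and that (ii) implies (iii) and (iv).

**Each of (i) and (iv) implies (ii).** Under either assumption there are $\kappa_n\to0$, $C_n\to1$ and probability measures $\mu_n$ converging weakly to $\mu$, with the following property. The functionals $R_n=\int q_{1-\kappa_ns}\,\mu_n(ds)$ satisfy
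$$R_n((X+X')/2)\le C_nR_n(X) \tag{B.7}$$
whenever $X,X'\ge0$ have the same law.

We apply this to uniformly bounded losses. For each of them, (2.1) shows that the $L^p$-quantile of level $1-\kappa_ns_n$ converges to the root indicated below whenever $s_n\to s\in(0,1]$. Therefore $R_n$ converges to the $\mu$-integral of that root.

Suppose first that $p>2$. Let $X=X'=4$ on an event of probability $\kappa_n$. On two equally likely halves of its complement, let $(X,X')$ equal $(0,2)$ and $(2,0)$. The limiting roots for $X$ and $(X+X')/2$ lie in $(2,4)$, and solve respectively
$$(4-y)^a=\frac s2\{y^a+(y-2)^a\}\qquad\text{and}\qquad(4-y)^a=s(y-1)^a .$$
Since $a>1$, the second root is strictly larger for every $s$. This contradicts (B.7), so $p\le2$. Nothing more is needed if $p=2$.

Let $p<2$. Fix $0<\varepsilon<L$, and $c_1>0$ which is not an atom of $\mu$. Let $X$ take the values $L-\varepsilon$, $L+\varepsilon$, $2L$ with probabilities $\kappa_nL^a/2$, $\kappa_nL^a/2$, $\kappa_nc_1$, and the value 0 otherwise. Obtain $X'$ by exchanging the values $L\pm\varepsilon$. The limiting root for $X$ is $L+y$, where
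$$\psi_1^\varepsilon(y)+c_1(1-y/L)_+^a=s(1+y/L)^a .$$
For $(X+X')/2$, replace $\psi^\varepsilon_1$ by $\psi^0_1$. The difference between the two roots is at most $\varepsilon$ in absolute value, and by (B.7) its $\mu$-integral is nonnegative.

Now let $L\to\infty$. If $s<c_1$, the two roots eventually exceed $\varepsilon$ and coincide. If $s>c_1$, they converge to the roots of $c_1+\psi_1^\varepsilon=s$ and $c_1+\psi_1^0=s$. By bounded convergence and Fubini's theorem, (A.1) holds for $H(c)=\mu((0,c_1))$.

If $a\le1/2$, Lemma A.2(i) shows that the distribution function of $\mu$ is concave on $(0,\infty)$. Hence $\mu\in\mathcal M_p$.

If $a>1/2$, consider the locally integrable function
$$J(t)=\int_{(t,1]}(s-t)^{1-b}\,\mu(ds).$$
After an integration by parts, Lemma A.2(ii) becomes
$$0\ge\int_0^\infty G_{11}(c+se_1)\,s^{1-b}\,ds=\frac{d}{dc_1}\int J(c_1+c_1')\chi(c')\,dc' .$$
Thus $J$ agrees almost everywhere with a nonincreasing function that vanishes beyond 1. Write $J(t)=m((t,1])$ almost everywhere, for a positive measure $m$. Evaluating $\int_s^1(t-s)^{b-2}J(t)\,dt$ with both expressions for $J$ gives
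$$\Gamma(b-1)\Gamma(2-b)\,\mu((s,1])=\frac1{b-1}\int(t-s)_+^{b-1}\,m(dt).$$
This is (2.2) with $\omega(dt)$ proportional to $t^{b-1}m(dt)$. Letting $s\downarrow0$ shows that $\omega$ has mass 1.

**(ii) implies (iii) and (iv) when $p\le3/2$ or $p=2$.** Let $\alpha\ge1/2$. If $p\le3/2$, the weight function of $R_{\mu,\alpha}$ is nondecreasing and vanishes below $\alpha$. Since $D_p$ is nondecreasing on $[1/2,1]$, condition $\mathcal A(p)$ holds. By the sufficiency part of Theorem 2, $R_{\mu,\alpha}$ is itself coherent, both in this case and for $p=2$.

In the rest of the proof, $3/2<p<2$ and $\mu\in\mathcal M_p$.

**(ii) implies (iii).** Let $\kappa\le1/2$ and $N=(2/\kappa)^{1-a}$. For bounded $W$, define
$$\mathcal U(W)=\inf\big\{\mathbb E(VW):\ 0<V\le N,\ \mathbb EV^{-a/(1-a)}\le1\big\}.$$
This functional is concave, monotone and positively homogeneous. By Jensen's inequality, $V$ may be replaced by $\mathbb E(V\mid W)$, so $\mathcal U$ is law-invariant. Jensen's inequality also gives $\mathbb EV\ge1$, so $\mathcal U(W+\delta)\ge\mathcal U(W)+\delta$ for $\delta\ge0$.

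Let $\widetilde Q_s$ be the root of $\varphi_+(y)^b=(\kappa s)^b\,\mathcal U(y-Y)$, and put
$$\widetilde R_\alpha(Y)=\int\widetilde Q_s\,\mu(ds).$$
This functional is law-invariant, monotone, translation equivariant and positively homogeneous. It is convex by Proposition 1, and hence coherent.

Take $Y\ge0$ nonconstant, the constant case being trivial. Write $Q_s=q_{1-\kappa s}(Y)>0$ and $B=\varphi_-(Q_s)^b\le Q_s$. The function $y\mapsto\mathcal U(y-Y)-\{\varphi_+(y)/(\kappa s)\}^b$ increases at rate at least 1. Using (2.1) and $b<2$, we get
$$|\widetilde Q_s-Q_s|\le\big|\mathcal U(Q_s-Y)-(1-\kappa s)^{-b}B\big|\le|\mathcal U(Q_s-Y)-B|+6\kappa Q_s .$$

For $W\ge0$, Hölder's inequality gives $\mathcal U(W)\ge(\mathbb EW^a)^b$. Therefore
$$\mathcal U(Q_s-Y)\ge B-N\,\mathbb E(Y-Q_s)_+ .$$
For an upper bound, take $W=(Q_s-Y)_++\kappa Q_s$. The variable $V=\{W/(\mathbb EW^a)^b\}^{a-1}$ is admissible, and so
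$$\mathcal U(Q_s-Y)\le(\mathbb EW^a)^b\le(B^a+\kappa^aQ_s^a)^b\le B+4\kappa^aQ_s .$$
Consequently
$$|\widetilde Q_s-Q_s|\le10\kappa^aQ_s+N\,\mathbb E(Y-Q_s)_+ . \tag{B.8}$$

For every $t\in(0,1]$, equation (2.1) gives $\varphi_+(Q_t)\le2\kappa t\,Q_t^a$, and hence $\mathbb P(Y>2Q_t)\le2\kappa t$. The ordinary quantile of $Y$ at level $1-2\kappa t$ is thus at most $2Q_t$. Splitting at $2Q_s$, and using that $Q_t$ is nonincreasing, we obtain
$$\mathbb E(Y-Q_s)_+\le Q_s^{1-a}\varphi_+(Q_s)+\mathbb E\big(Y\mathbb 1_{\{Y>2Q_s\}}\big)\le2\kappa sQ_s+4\kappa\int_0^sQ_t\,dt\le6\kappa\int_0^sQ_t\,dt .$$
By (2.2), $\mu$ has a density which is at least $\nu\,\mu((t,1])$ at almost every $t$. It follows that
$$\int\mathbb E(Y-Q_s)_+\,\mu(ds)\le6\kappa\int_0^1Q_t\,\mu((t,1])\,dt\le\frac{6\kappa}\nu R_{\mu,\alpha}(Y).$$
Since $N\kappa\le2\kappa^a$, integrating (B.8) proves (iii) with $C=10+12/\nu$.

**(ii) implies (iv).** Fix $n\ge1$, $t>0$ and a finite partition. For $1\le i\le n$, let $(T_{ij})_j$ be independent copies of the weights of Lemma A.1. Proposition 1 applies to each realization of
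$$\mathcal U(W)=\min_{i\le n}\sum_jT_{ij}W_j .$$
The roots lie between $\min_jx_j$ and $\max_jx_j$. Taking expectations shows that $\mathbf x\mapsto\mathbb E\int y_{ts}(\mathbf x)\,\mu(ds)$ is convex.

Define a random level $A_t\in(0,1)$ by
$$\frac{A_t}{1-A_t}=\max_{i\le n}\Big(\frac{t^{-b}+S_i}{S_i'}\Big)^a .$$
For $\min_jx_j<y<\max_jx_j$, Lemma A.1 gives $\mathbb P(y_t(\mathbf x)\le y)=\mathbb P(A_t\le F^{(p)}(y))$. Hence $y_t(\mathbf x)$ has the law of $q_{A_t}(Y)$.

Let $\sigma$ be independent with law $\mu$, and let $w_{n,t}$ be the law of $A_{t\sigma}$. This law does not depend on the partition. The convex function above equals $R_{w_{n,t}}(Y)$, so $R_{w_{n,t}}$ is coherent.

For fixed $n$, almost surely,
$$\frac{1-A_{t\sigma}}t\to\sigma\Big(\min_{i\le n}S_i'\Big)^a\qquad\text{as }t\to0 .$$
By de Bruijn's Tauberian theorem (Bingham et al., 1989, Section 4.12), $-\log\mathbb P(S\le x)$ is asymptotic to a positive multiple of $x^{-a/(1-a)}$ as $x\downarrow0$. Choose $\ell_n$ with $\mathbb P(S\le\ell_n)=1/n$. Then $n\,\mathbb P(S\le x\ell_n)$ tends to 0 for $x<1$ and to infinity for $x>1$. Thus $\min_{i\le n}S_i'/\ell_n\to1$ in probability.

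Taking $t=\kappa/\ell_n^a$, with $n\to\infty$ sufficiently slowly as $\kappa\to0$, proves (iv). $\square$

### B.4 Proof of Corollary 1

Every $\mu\in\mathcal M_p$ is the law of a $\mathrm{Beta}(1,\nu)$ variable multiplied by an independent factor in $(0,1]$. Since $q_{1-(1-\alpha)s}$ is nonincreasing in $s$, the first assertion follows.

Under the tail assumption, $t\mapsto q_{1-1/t}(Y)$ is regularly varying with index $\gamma$ (Stupfler and Usseglio-Carleve, 2023, Lemma A.3(iii)). Potter's bounds (Bingham et al., 1989, Theorem 1.5.6) dominate $q_{1-(1-\alpha)s}(Y)/q_\alpha(Y)$ by $2s^{-(1+\gamma)/2}$ for $\alpha$ close to 1. For $p<2$, dominated convergence gives
$$\frac{R^\star_\alpha(Y)}{q_\alpha(Y)}\to\nu\int_0^1s^{-\gamma}(1-s)^{\nu-1}\,ds=\frac{\Gamma(1-\gamma)\Gamma(1+\nu)}{\Gamma(1+\nu-\gamma)} .$$
For $p=2$, the ratio is identically 1. $\square$
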